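# Lag reversibility of linear processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary series is lag reversible if $(X_t,X_{t-r})$ and $(X_{t-r},X_t)$ have the same law for every $r$. We ask how much of time reversibility this property retains for linear processes with i.i.d. non-Gaussian innovations. The filter is assumed to lie in $\ell^\delta$ for some $\delta\le 2$, and the innovations to have a moment of order greater than $\delta$. If the filter is causal, or if the innovation law lies outside an explicit class of semistable type, lag reversibility forces a combinatorial balance condition on the filter. The transfer function is then an integer polynomial times a symmetric or antisymmetric one. A noncausal ARMA example shows that the exception is needed, whatever finite number of moments is assumed. Three-dimensional marginals, in contrast, determine the filter up to shift and scale with no such exception. Among finite nonnegative filters, we also identify those whose lag reversibility plot is flat for every continuous innovation law.

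*MSC:* primary 62M10; secondary 60G10; 62E10

*Keywords:* Identifiability; Linear forms; Mahler measure; Non-Gaussian time series; Time reversibility

## 1. Introduction

This paper studies the gap between two notions of reversibility for a strictly stationary, real-valued process $\{X_t,\ t\in\mathbf Z\}$. The process is *reversible of order $k$* if
$$(X_{t_1},\dots,X_{t_k})\overset{d}{=}(X_{-t_1},\dots,X_{-t_k})\qquad\text{for all }t_1,\dots,t_k .$$
It is *time reversible* if this holds for every $k$, and *lag reversible* if it holds for $k=2$.

Paparoditis and Politis (2002, Section 4.2) motivate the detection of irreversibility by the theorem of Weiss (1975) that a time reversible causal autoregression is Gaussian. They then confine attention to lag reversibility. They examine it by plotting estimates of $P_r=P(X_t>X_{t-r})$ against $r$, with local bootstrap confidence intervals. We ask what is lost in this reduction for the class in which Weiss's theorem is set, the linear processes
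$$X_t=\sum_{j\in\mathbf Z}a_j\epsilon_{t-j},\tag{1}$$
where the $\epsilon_t$ are i.i.d. and not Gaussian.

To see that something is lost, take $X_t=\epsilon_t+\epsilon_{t-1}+\epsilon_{t-3}$. Any two values of this series can be written as $U+V$ and $U+V'$, where $U,V,V'$ are independent and $V\overset d=V'$. The series is therefore lag reversible for every innovation law. Yet $X_t,X_{t+1},X_{t+3}$ have an innovation in common, whereas $X_t,X_{t-1},X_{t-3}$ do not. What makes the example work is that, at each lag, every pair of coefficient values occurs equally often in its two orders. We call such a filter *balanced*.

Under the moment and summability assumption (A1) below, we show that balance, up to signs, is the only source of lag reversibility in two cases: when the filter is causal, and when the innovation law is not of a special semistable type. Such a process is obtained from a symmetric or antisymmetric filter by applying a polynomial with *integer* coefficients. Outside these two cases the conclusion can fail, even for an ARMA process. Under (A1) alone, we also prove that the three-dimensional marginals determine the filter up to shift and scale.

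Full time reversibility of (1), and the related uniqueness of the representation (1), have been studied by Findley (1986), Hallin et al. (1988) and Breidt and Davis (1992), among others; see Lawrance (1991) for a review. For finite variance and an almost everywhere positive spectral density, Cheng (1992, 1999) showed that the process determines its filter, and that time reversibility requires a symmetric or antisymmetric filter. Chan et al. (2006) treat vector series. These results use all finite-dimensional distributions.

Closer to our question are results based on a nonzero cumulant. Giannakis (1987) recovers a finite moving average from cumulants involving three time points. Iglói and Terdik (2013) show that reversibility of order three implies time reversibility, assuming a finite third moment, nonzero skewness and an almost everywhere positive spectrum. Our identification theorem needs no nonzero cumulant, no finite variance and no positivity of the spectrum. It does not cover the borderline case of Cheng's theorem in which the filter is only square summable and there are only two moments. We know of no earlier classification of lag reversible linear processes.

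Several of our tools are classical. Identically distributed linear forms were studied by Marcinkiewicz (1939) and, through Mellin transforms, by Linnik; see Kagan et al. (1973, Chapter 2). The separation of directions in Lemma A.3 follows the uniqueness arguments of Kanter (1973) and Rudin (1976). Factorization in group rings is the method used by Rosenblatt and Seymour (1982) for homometric sets.

Section 2 gives the assumptions and describes balanced filters. The main theorems are in Section 3. Section 4 applies them to causal models and to the lag reversibility plot, and Section 5 shows by examples that several hypotheses cannot be dropped. Section 6 concludes. Proofs are collected in Appendix A, and the examples are verified in Appendix B.

## 2. Balanced filters

### 2.1. Basic notation and assumptions

The following assumption specifies the processes considered.

**(A1)** The $\epsilon_t$ are i.i.d. and not Gaussian, constants being counted as Gaussian. The filter $a=(a_j)$ is real and not identically zero. There exist $0<\delta\le2$ and $\kappa>\delta$ such that
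$$\sum_j|a_j|^\delta<\infty,\qquad E|\epsilon_t|^\kappa<\infty .$$
If $\delta\ge1$, then $E\epsilon_t=0$.

This covers all geometrically decaying filters, causal or not, as soon as the innovations have some moment of positive order. It also covers all square summable filters when the innovations are centred and have a moment of order above two.

Some statements require a condition on the transfer function $a(z)=\sum_ja_jz^j$.

**(A2)** $a(z)\ne0$ for almost every $z$ on the unit circle.

This holds automatically for one-sided filters and for geometrically decaying ones. A filter is *symmetric* if $a_{m-j}=a_j$ for some $m$ and all $j$, and *antisymmetric* if $a_{m-j}=-a_j$.

Let $\varphi$ be the characteristic function of $\epsilon_t$, let $\psi=\log\varphi$ near the origin, and put
$$\alpha=\sup\{p:E|\epsilon_t|^p<\infty\}.$$
The innovations are *symmetric* if their law is symmetric about some point. They are *skew* if $\operatorname{Im}\psi$ is linear on no neighbourhood of zero. A nonzero odd cumulant of order at least three implies skewness in this sense, and a law with a moment generating function near zero is either symmetric or skew.

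Finally, the law is *exceptional* if $\alpha<\infty$ and, for some $\rho\in(0,1)$,
$$\log|\varphi(\rho u)|-\rho^\alpha\log|\varphi(u)|\quad\text{is a polynomial in }u\text{ for small }u>0.\tag{2}$$
Non-Gaussian stable laws are exceptional. Laws with all moments finite are not.

### 2.2. The balance condition

For $(x,y)\neq(0,0)$ let
$$n_r(x,y)=\#\{j:a_j=x,\ a_{j+r}=y\}.$$
The filter is *balanced* if $n_r(x,y)=n_r(y,x)$ for all $r,x,y$. It is *balanced up to sign* if, for all $r,x,y$,
$$n_r(x,y)+n_r(-x,-y)=n_r(y,x)+n_r(-y,-x).$$

Call the distinct nonzero values of $|a_j|$ the *levels* of the filter. For each level $v$ define the Laurent polynomials
$$A_{\nu,v}(z)=\sum_{j:|a_j|=v}(\operatorname{sgn}a_j)^\nu z^j,\qquad \nu=0,1 .$$
We write $\tilde A(z)=A(1/z)$.

**Proposition 2.1.** *Assume (A1).*

1. *The filter is balanced up to sign if and only if, for each $\nu$, the ratio $\Theta_\nu=A_{\nu,v}/\tilde A_{\nu,v}$ does not depend on $v$. It is balanced if and only if, in addition, $\Theta_0=\Theta_1$.*
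2. *The process is lag reversible if the filter is balanced, or if it is balanced up to sign and the innovations are symmetric.*
3. *If the filter is balanced up to sign, then*
$$a(z)=C(z)\,b(z),\tag{3}$$
*where $b\in\ell^\delta$ is symmetric or antisymmetric, and $C$ is an integer polynomial with $C(0)=1$, leading coefficient $\pm1$ and no zero in common with $\tilde C$. If the filter is balanced, then $b$ is symmetric.*

**Example 2.1.** Every finite filter with entries in $\{0,1\}$ is balanced. So is $(1+z+z^3)(1+\theta z^4+z^8)$ for every real $\theta$. Every finite filter with entries in $\{0,\pm1\}$, for instance $1+z-z^2$, is balanced up to sign.

## 3. Properties of lag reversible linear processes

### 3.1. Case of a one-sided filter

For causal filters, Proposition 2.1(2) has a converse in which exceptional laws are allowed.

**Theorem 3.1.** *Assume (A1) and that $a_j=0$ for $j<0$. If $\{X_t\}$ is lag reversible, then the filter has finitely many nonzero entries and is balanced up to sign. If the innovations are also skew, the filter is balanced.*

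For stable innovations, a bivariate law records only the total $\alpha$-mass of the vectors $(a_j,a_{j+r})$ on each line or half-line through the origin. It does not record the individual vectors. The proof recovers the missing information from the fact that the $A_{\nu,v}$ have integer coefficients.

### 3.2. Case of a two-sided filter

That arithmetic argument needs a smallest level, and it breaks down for infinite two-sided filters. Its conclusion can fail only for exceptional laws.

**Theorem 3.2.** *Assume (A1) and that the innovation law is not exceptional. If $\{X_t\}$ is lag reversible, then the filter is balanced up to sign. If, moreover, (A2) holds and the innovations are skew, the filter is balanced.*

Together with Proposition 2.1, this gives the following characterizations in the setting of either theorem.

* For symmetric innovations, lag reversibility is equivalent to balance up to sign.
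* For skew innovations and under (A2), lag reversibility is equivalent to balance.

In both situations, (3) shows that $X_t=C(B)Y_t$, where $B$ is the backshift operator and $\{Y_t\}$ is a time reversible linear process.

### 3.3. Three-dimensional marginals

One further time point removes the ambiguity in the filter, for exceptional laws as well.

**Theorem 3.3.** *Let $X_t=\sum_ja_j\epsilon_{t-j}$ and $X'_t=\sum_ja'_j\epsilon'_{t-j}$ satisfy (A1) with the same $\delta$, the two innovation laws being possibly different. If*
$$(X_0,X_r,X_s)\overset d=(X_0',X_r',X_s')\qquad\text{for all }r,s\in\mathbf Z,$$
*then $a'_{j+m}=c\,a_j$ for some integer $m$, some $c\ne0$ and all $j$.*

**Corollary 3.1.** *Under (A1), reversibility of order three implies that the filter is symmetric or antisymmetric. If, in addition, (A2) holds and the innovations are symmetric or skew, then reversibility of order three is equivalent to time reversibility.*

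By Example 2.1, three cannot be replaced by two in either statement.

## 4. Applications

### 4.1. Causal models

Since the factor $C$ in (3) has integer coefficients, an irreversible filter that escapes all bivariate diagnostics must be noninvertible by a definite margin, unless it is antisymmetric. Let $\theta_0=1.3247\ldots$ be the real root of $\theta^3=\theta+1$.

**Corollary 4.1.** *Assume (A1), with $a_j=0$ for $j<0$ and $a_0\neq0$, and let $\{X_t\}$ be lag reversible. Then $a(z)$ is a polynomial. Either the filter is symmetric or antisymmetric, or the zeros $z_i$ of $a(z)$ satisfy*
$$\prod_{|z_i|<1}|z_i|^{-1}\ \ge\ \theta_0 .\tag{4}$$
*Equality holds for the balanced filter $1+z+z^5$. In particular, if $a(z)$ has no zeros in the closed unit disc, then $X_t=a_0\epsilon_t$.*

Thus nothing is lost by the reduction to lag reversibility for causal invertible models satisfying (A1). For autoregressions this conclusion is essentially Weiss's.

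**Remark 4.1.** Suppose that the innovations have finite variance $\sigma^2$. By Kolmogorov's formula, (4) says that the one-step linear prediction error variance is at least $\theta_0^2a_0^2\sigma^2$, where $\theta_0^2=1.7548\ldots$

### 4.2. The lag reversibility plot

The plot of $P_r$ uses only the sign of $X_t-X_{t-r}$. Call it *flat* if $P_r=1/2$ for all $r\ge1$. Continuous symmetric innovations give a flat plot for every filter, so the relevant question is which filters give a flat plot however the innovations are distributed.

**Theorem 4.1.** *For a nonzero finite filter with nonnegative entries, the following are equivalent.*

1. *The plot is flat for every continuous innovation law.*
2. *The plot is flat for the positive stable laws of all indices in $(0,1)$.*
3. *The filter is balanced.*

## 5. Examples

The first example shows that Theorem 3.1 needs a one-sided filter. It also shows that no finite number of moments can replace the exclusion of exceptional laws in Theorem 3.2.

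**Example 5.1.** Let $q=2^{-1/\alpha}$ and
$$a_{3j}=q^{|j|+1},\qquad a_1=1,\qquad a_{3j+1}=q^{|j|+2}\ \ (j\ne0),\qquad a_{3j+2}=0.\tag{5}$$
The transfer function is rational, so this is a noncausal ARMA filter. Take either

* $\varphi(u)=\exp(-|u|^\alpha)$ with $0<\alpha<2$, or
* $\varphi(u)=\exp(-u^2-c|u|^\alpha)$ with $\alpha\in\{5,9,13,\dots\}$ and $c>0$ small.

In both cases all moments of order below $\alpha$ are finite. The process is lag reversible, but the filter is not balanced up to sign.

The second example shows that the last part of Corollary 3.1 fails for laws that are neither symmetric nor skew. It adapts a device from the theory of triple correlations; see Jaming and Kolountzakis (2003).

**Example 5.2.** Fix $k\ge1$ and $K>2k$. Let $p$ be an even Schwartz density whose characteristic function is supported in $[-1,1]$, and let $\epsilon_t$ have density $p(x)(1+\sin Kx)$. Then $X_t=\epsilon_t-\epsilon_{t-1}$ is reversible of order $k$ but is not time reversible.

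The third shows that nonnegativity is needed in Theorem 4.1.

**Example 5.3.** Let
$$(a_0,\dots,a_{11})=(1,-1,2,-2,-2,2,-1,1,1,-1,-1,1).$$
For every innovation law and every $r$, the difference $X_t-X_{t-r}$ is symmetric about zero. The plot is therefore flat for every continuous law. Nevertheless, the process is lag reversible for no law satisfying (A1).

## 6. Conclusions

Within the class (A1), lag reversibility is as informative as time reversibility for causal invertible models. For other causal models, and for two-sided models with nonexceptional innovations, it can overlook an asymmetric integer polynomial factor of the transfer function. Three-dimensional marginals always reveal such a factor.

We have not classified the lag reversible two-sided infinite filters for exceptional laws. For laws that are neither symmetric nor skew, and for skew laws when (A2) fails, we give a necessary condition and a sufficient one that do not coincide. The signed filters whose plot is always flat also remain to be described.

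## Appendix A. Proofs

Under (A1) we have $E|\sum c_j\epsilon_j|^\delta\le2E|\epsilon_0|^\delta\sum|c_j|^\delta$. This follows from subadditivity if $\delta<1$ and from the von Bahr–Esseen inequality otherwise. Series with coefficients in $\ell^\delta$ therefore converge in $L^\delta$ and may be rearranged freely.

**Proof of Proposition 2.1.** (1) Note that $n_r(y,x)=n_{-r}(x,y)$. It suffices to check either balance condition for $xy\neq0$, because for $x\ne0$ both $\sum_yn_r(x,y)$ and $\sum_yn_r(y,x)$ equal $\#\{j:a_j=x\}$. The coefficient of $z^r$ in $\tilde A_{\nu,v}A_{\nu',w}$ is
$$\sum_{s,t=\pm1}s^\nu t^{\nu'}n_r(sv,tw).$$
Balance thus means that all these products are invariant under $z\mapsto1/z$. Balance up to sign means the same for the products with $\nu=\nu'$. This is the assertion.

(2) We have $(X_t,X_{t\pm r})=\sum_j(a_j,a_{j\pm r})\epsilon_{t-j}$. By stationarity, lag reversibility says that these two vectors have the same law. For a balanced filter, the nonzero coefficient vectors of one are a rearrangement of those of the other. Under balance up to sign they are a rearrangement with changes of sign, which suffices for innovations symmetric about zero. A nonzero centre of symmetry can occur only when $\delta<1$, and it merely adds a constant to $X_t$.

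(3) Fix a level $v$ and put $A=A_{1,v}$. Write $A=HC$, where $H$ is a greatest common divisor of $A$ and $\tilde A$ in $\mathbf Z[z^{\pm1}]$. Then $H=\pm z^m\tilde H$ for some $m$, and $C,\tilde C$ are coprime. The extreme coefficients of $C$ divide those of $A$, so $C$ can be normalized as stated.

A zero of $C$ on the unit circle would also be a zero of $\tilde C$. Hence $1/C$ has geometrically decaying Fourier coefficients, and $b=a/C$ lies in $\ell^\delta$. Since $a(z)=\sum_vvA_{1,v}(z)$, we have $a=\Theta_1\tilde a$ with $\Theta_1=\pm z^mC/\tilde C$. Therefore $b=\pm z^m\tilde b$. For a balanced filter $\Theta_1(1)=\Theta_0(1)=1$, and the sign is positive. $\square$

We next turn to identically distributed linear forms. Decrease $\kappa$, if necessary, so that $(\delta,\kappa]$ contains no integer. Let $g$ be continuous on some interval $[0,u_0]$, with $g(u)=O(u^\kappa)$. By a *relation* for $g$ we mean a Dirichlet series
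$$R(\zeta)=\sum_kn_kc_k^\zeta,\qquad n_k\in\mathbf Z,\quad c_k>0,\quad\sum_k|n_k|c_k^\delta<\infty,$$
such that $\sum_kn_kg(c_ku)=0$ for all small $u>0$. Put
$$M(\zeta)=\int_0^{u_0}g(u)u^{-\zeta-1}\,du,\qquad\operatorname{Re}\zeta<\kappa .$$

**Lemma A.1.** *Suppose that $g$ has a nonzero relation. Then:*

1. *$M$ extends meromorphically to $\mathbf C$, with all poles in some strip $\kappa\le\operatorname{Re}\zeta<K$.*
2. *Every relation vanishes at each pole of $M$, to at least the order of that pole.*
3. *If all poles are simple and lie at integers, then $g$ is a polynomial near zero, and the degrees of its terms are these poles.*

**Proof.** Changing $u_0$ or rescaling $u$ does not affect poles. Given a nonzero relation, we may therefore combine equal $c_k$ and assume that $1=c_1>c_2>\cdots$, that $n_1\ne0$, and that the relation holds on $(0,u_0]=(0,1]$. Multiplying it by $u^{-\zeta-1}$ and integrating gives, for $\delta<\operatorname{Re}\zeta<\kappa$,
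$$R(\zeta)M(\zeta)=\sum_kn_k\int_{c_k}^1(c_k/u)^\zeta g(u)\,\frac{du}u.\tag{A.1}$$
For $\operatorname{Re}\zeta\ge\delta$, the $k$th integral is bounded in modulus by $c_k^\delta\int_0^1|g(u)|u^{-\delta-1}du$. The right side of (A.1) is thus bounded and holomorphic on $\operatorname{Re}\zeta>\delta$. Moreover, $R(\zeta)\to n_1$ uniformly as $\operatorname{Re}\zeta\to\infty$. This proves (1) and (2), and shows that $M$ is bounded on $\operatorname{Re}\zeta\ge K$ for large $K$.

In (3) there are finitely many poles $m$. Choose $p_m$ so that $M_*(\zeta)=M(\zeta)-\sum_mp_m/(m-\zeta)$ is entire. This is the transform of $g-\sum_mp_mu^m$, and it is bounded outside a strip $\delta'\le\operatorname{Re}\zeta\le K$ with $\delta<\delta'<\kappa$.

Choose a horizontal segment across this strip on which $|R|\ge2\eta>0$. By simultaneous Diophantine approximation there are arbitrarily large $\tau$ such that $|R(\zeta\pm i\tau)-R(\zeta)|\le\eta$ throughout the strip. By (A.1), $M_*$ is uniformly bounded on the correspondingly translated segments. The maximum principle shows that $M_*$ is bounded on $\mathbf C$. It tends to zero as $\zeta\to-\infty$, so it vanishes identically. Uniqueness of Mellin transforms gives (3). $\square$

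Put $g_0=\operatorname{Re}\psi$ and $g_1=\operatorname{Im}\psi$, adding $\operatorname{Var}(\epsilon_0)u^2/2$ to $g_0$ when $\delta=2$. Both functions are $O(u^\kappa)$. Let $M_0,M_1$ be their transforms, and set
$$s_0(\zeta)=\sin(\pi\zeta/2),\qquad s_1(\zeta)=\cos(\pi\zeta/2).$$
When $g_\nu$ has a nonzero relation, we call the poles of $s_\nu M_\nu$, with their orders, the *exponents of parity $\nu$*.

**Lemma A.2.** *If $g_0$ has a nonzero relation, then $\alpha<\infty$ and $\alpha$ is an exponent of parity $0$.*

**Proof.** Let $Z=\epsilon_1-\epsilon_2$, which has characteristic function $|\varphi|^2$.

Suppose that $\alpha=\infty$. Taylor's formula shows that $M_0$ has at most simple poles at even integers. By Lemma A.1, $|\varphi|^2$ is the exponential of a polynomial near zero. A characteristic function that is analytic near zero is analytic on the real line, so the same formula holds everywhere. Marcinkiewicz's theorem states that a characteristic function of this form is Gaussian. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian. (See Lukacs, 1970, for these facts.) This contradicts (A1), so $\alpha<\infty$.

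Put $h(u)=1-|\varphi(u)|^2=E(1-\cos uZ)$. For $0<\operatorname{Re}\zeta<\min(\alpha,2)$,
$$s_0(\zeta)\int_0^\infty h(u)u^{-\zeta-1}du=\frac{\pi}{2\Gamma(\zeta+1)}E|Z|^\zeta .$$
The part of the integral over $[u_0,\infty)$ is holomorphic on $\operatorname{Re}\zeta>0$.

Write $2\log|\varphi|=-h+L(h)$, where $L(x)=x+\log(1-x)$. Choose a noninteger $\beta\in(0,\alpha)$ such that $\beta'=\beta+\min(\beta,2)>\alpha$. Then $h=p+O(u^\beta)$ for an even polynomial $p$ with $p(0)=0$. Since $L'(x)=O(x)$, it follows that $L(h)=L(p)+O(u^{\beta'})$, and $L(p)$ is even and analytic near zero. Consequently
$$2s_0(\zeta)M_0(\zeta)+\frac{\pi}{2\Gamma(\zeta+1)}E|Z|^\zeta$$
extends holomorphically to $0<\operatorname{Re}\zeta<\beta'$.

By Landau's theorem, the Laplace transform of a positive measure is singular at the real point of its line of convergence (Widder, 1941, Chapter II). Thus $E|Z|^\zeta$ is singular at $\alpha$, and so is $s_0M_0$. $\square$

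Write $[x]_\nu^\zeta=|x|^\zeta(\operatorname{sgn}x)^\nu$ for $x\ne0$, and $[0]_\nu^\zeta=0$. Parities are added modulo 2.

**Lemma A.3.** *Let $\mathbf x_j,\mathbf y_j\in\mathbf R^k$ satisfy $\sum_j(\|\mathbf x_j\|^\delta+\|\mathbf y_j\|^\delta)<\infty$ and $\sum_j\mathbf x_j\epsilon_j\overset d=\sum_j\mathbf y_j\epsilon_j$. For a unit vector $\omega$ put*
$$R_{\nu,\omega}(\zeta)=\sum_{j:\,\mathbf x_j\in\mathbf R\omega}[\mathbf x_j\cdot\omega]_\nu^\zeta-\sum_{j:\,\mathbf y_j\in\mathbf R\omega}[\mathbf y_j\cdot\omega]_\nu^\zeta .$$
*If $g_\nu$ has no nonzero relation, then $R_{\nu,\omega}\equiv0$. Otherwise $R_{\nu,\omega}$ vanishes at every exponent of parity $\nu$, to at least the order of that exponent.*

**Proof.** Below, $\sum^{\pm}$ runs over the nonzero vectors $\mathbf x$ of both families, with a plus sign for the first family and a minus sign for the second.

Choose $\theta_1$ such that $b(\mathbf x)=\theta_1\cdot\mathbf x\ne0$ for all these vectors. Then choose $\theta_0$ such that $t(\mathbf x)=-\theta_0\cdot\mathbf x/b(\mathbf x)$ takes different values on nonparallel vectors. Each choice excludes only countably many hyperplanes.

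Project the identity in law onto $\theta_0+t\theta_1$ and take logarithms of characteristic functions near zero. When $\delta=2$, use also the equality of the variances. It follows that, for every real $t$,
$$R^t(\zeta)=\sum\nolimits^\pm[b(\mathbf x)]_\nu^\zeta\,[t-t(\mathbf x)]_\nu^\zeta$$
is a relation for $g_\nu$.

Let $\eta(t)=\int e^{it\xi}\chi(\xi)\,d\xi$ with $\chi\in C_c^\infty(0,\infty)$. The formula for the Fourier transform of $[t]_\nu^\zeta$ gives
$$\int\eta(t)R^t(\zeta)\,dt=c_\nu\Gamma(\zeta+1)s_\nu(\zeta)\int\chi(\xi)\xi^{-\zeta-1}Q(\xi,\zeta)\,d\xi,\tag{A.2}$$
where $c_0=-2$, $c_1=2i$ and
$$Q(\xi,\zeta)=\sum\nolimits^\pm[b(\mathbf x)]_\nu^\zeta e^{i\xi t(\mathbf x)} .$$
All sums and integrals converge absolutely and locally uniformly on $\operatorname{Re}\zeta>\delta$, so they may be differentiated in $\zeta$.

Suppose that $g_\nu$ has a nonzero relation. By Lemma A.1(2), the left side of (A.2) vanishes at each pole of $M_\nu$ to at least the order of that pole. Since $\chi$ is arbitrary, so does $s_\nu(\cdot)Q(\xi,\cdot)$ for every $\xi>0$. Hence $Q(\xi,\cdot)$ vanishes at each exponent to at least its order. If $g_\nu$ has no nonzero relation, then $R^t\equiv0$ and (A.2) gives $Q\equiv0$.

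Finally, $Q$ and its $\zeta$-derivatives are absolutely convergent trigonometric series in $\xi$. Their coefficients are recovered by averaging over $\xi>0$. The coefficient of $Q$ belonging to the line $\mathbf R\omega$ is $[\theta_1\cdot\omega]_\nu^\zeta R_{\nu,\omega}(\zeta)$, and the lemma follows. $\square$

Put $\gamma=\alpha$ if $g_0$ has a nonzero relation, and $\gamma=\kappa$ otherwise. Then $\gamma>\delta$ is real. By Lemmas A.2 and A.3, every identity in law as in Lemma A.3 implies
$$\sum_{j:\,\mathbf x_j\in\ell}\|\mathbf x_j\|^\gamma=\sum_{j:\,\mathbf y_j\in\ell}\|\mathbf y_j\|^\gamma\quad\text{for every line }\ell\text{ through the origin.}\tag{A.3}$$

We now express lag reversibility through generating functions. Normalize the filter so that its largest level is $1$, and put
$$G_\nu(z,\zeta)=\sum_vv^\zeta A_{\nu,v}(z),\qquad|z|=1,$$
with the levels taken in decreasing order.

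For $\operatorname{Re}\zeta\ge\delta/2$ this is the Fourier series of the $\ell^2$ sequence $[a_j]_\nu^\zeta$. The Rademacher–Menshov theorem states that an orthogonal series $\sum f_n$ converges almost everywhere if $\sum\|f_n\|_2^2\log^2n<\infty$. Since the $n$th level is $O(n^{-1/\delta})$, the theorem applies at every rational $\zeta>\delta/2$. For almost every $z$, the Dirichlet series $G_\nu(z,\cdot)$ is therefore convergent and holomorphic on $\operatorname{Re}\zeta>\delta/2$. It converges absolutely for $\operatorname{Re}\zeta\ge\delta$, and it tends uniformly to $A_{\nu,1}(z)\neq0$ as $\operatorname{Re}\zeta\to\infty$.

Suppose that the process is lag reversible. Then Lemma A.3 applies with $\mathbf x_j=(a_j,a_{j+r})$ and $\mathbf y_j=(a_j,a_{j-r})$. In the strip $\delta/2<\operatorname{Re}\zeta<\operatorname{Re}\beta-\delta/2$ we have
$$\sum_j[a_j]_\nu^{\beta-\zeta}\big([a_{j+r}]_{\nu'}^\zeta-[a_{j-r}]_{\nu'}^\zeta\big)=\sum_\omega[\omega_1]_\nu^{\beta-\zeta}[\omega_2]_{\nu'}^\zeta R_{\nu+\nu',\omega}(\beta),$$
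where one unit vector $\omega$ is taken on each line that occurs. The left side is the $r$th Fourier coefficient of the difference between the two sides of
$$G_\nu(1/z,\beta-\zeta)\,G_{\nu'}(z,\zeta)=G_\nu(z,\beta-\zeta)\,G_{\nu'}(1/z,\zeta).\tag{A.4}$$
Hence (A.4) holds for almost every $z$ whenever $\beta$ is an exponent of parity $\nu+\nu'$. If the exponent has order at least two, the $\beta$-derivatives of the two sides agree as well. There are countably many exponents, and both sides are continuous in $\zeta$. One null set of $z$ therefore serves for all exponents and all $\zeta$ in the corresponding strips.

**Lemma A.4.** *Assume (A1) and (A2). If the process is lag reversible and the filter is balanced up to sign but not balanced, then the innovations are not skew.*

**Proof.** The hypothesis on the filter says that $R_{1,\omega}\not\equiv0$ for some $r$ and $\omega$. By Lemma A.3, $g_1$ has a nonzero relation.

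By Proposition 2.1, $G_\nu(z,\zeta)=\Theta_\nu(z)G_\nu(1/z,\zeta)$, and $\Theta_0(z)\neq\Theta_1(z)$ for all but finitely many $z$. With $\nu=0$ and $\nu'=1$, Eq. (A.4) thus becomes
$$G_0(1/z,\beta-\zeta)\,G_1(1/z,\zeta)=0.\tag{A.5}$$
This cannot hold on a strip, because for almost every $z$ both factors are holomorphic in $\zeta$ and not identically zero. There is consequently no exponent of parity $1$. By Lemma A.1(3), $g_1$ is an odd polynomial near zero.

Suppose that this polynomial has a term of degree $m\ge3$. Then $m$ is a pole of $M_1$, and Lemma A.1(2) gives
$$\sum_j(a_j+ta_{j+r})^m=\sum_j(a_j+ta_{j-r})^m\qquad\text{for all }t,r.$$
Comparing the coefficients of $t$ shows that $\sum_ja_j^{m-1}a_{j+r}$ is even in $r$. Hence (A.4), and with it (A.5), holds almost everywhere for $\beta=m$ and $\zeta=1$.

Now $G_1(z,1)=a(z)$ is nonzero almost everywhere by (A2), and $G_0(\cdot,m-1)$ is not the zero function. This is a contradiction, so $g_1$ is linear near zero. $\square$

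The last lemma is algebraic. Let $\mathcal V$ be a finitely generated multiplicative subgroup of $(0,\infty)$. Consider finite sums
$$F=\sum_{v\in\mathcal V}F_v(z)\langle v\rangle,\qquad F_v\in\mathbf Z[z^{\pm1}],\qquad\langle v\rangle\langle w\rangle=\langle vw\rangle .$$
Since $\mathcal V$ is free abelian, these form a ring of Laurent polynomials in finitely many variables, and factorization is unique. The *top* and *bottom* coefficients of $F\ne0$ are the nonzero $F_v$ with the largest and the smallest $v$. Both are multiplicative in $F$.

The tilde acts on $z$ only. For $\lambda\ge0$, let $\iota$ be the involutive automorphism of the complexified ring that fixes $z$ and sends $\langle v\rangle$ to $v^\lambda\langle1/v\rangle$.

**Lemma A.5.** *Suppose that $F\neq0$ and $F\,\iota\tilde F=\tilde F\,\iota F$. Write $F=HN$, where $H$ is a greatest common divisor of $F$ and $\tilde F$. Then*
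$$\iota N=cz^m\langle u\rangle N\tag{A.6}$$
*for some $c\ne0$, $m\in\mathbf Z$ and $u\in\mathcal V$. If only one coefficient $N_v$ is nonzero, then $F_v/\tilde F_v$ is the same for all $v$ with $F_v\ne0$.*

**Proof.** Since $\tilde H$ is also a greatest common divisor, $\tilde H=\pm z^lH$ for some $l$. Hence $N$ and $\tilde N$ are coprime, and they remain so over $\mathbf C$. Cancelling $H\,\iota H$ gives $N\,\iota\tilde N=\tilde N\,\iota N$. Thus $N$ divides $\iota N$, and applying $\iota$ shows that $\iota N$ divides $N$. The units of the ring are the nonzero monomials, which proves (A.6).

If $N=N_w\langle w\rangle$, then $\tilde FN_w=\pm z^lF\tilde N_w$. Comparing coefficients gives the last assertion. $\square$

**Proof of Theorem 3.1.** After a shift we may assume that $a_0\neq0$. Applying (A.3) to the line through $(1,x)$ gives
$$\sum_{j:\,a_{j+r}=xa_j}|a_j|^\gamma=\sum_{j:\,a_{j-r}=xa_j}|a_j|^\gamma.\tag{A.7}$$
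Sum this over $x\ne0$. If $r>0$ and $a_r\ne0$, the left side is at least $|a_0|^\gamma$, while the right side is at most $\sum_{j\ge r}|a_j|^\gamma$. Hence $a_r=0$ for all large $r$.

Fix $\nu$. Let $\mathcal V$ be generated by the levels, put $F=\sum_vA_{\nu,v}\langle v\rangle$, and take $\lambda=\gamma$. Then
$$F\,\iota\tilde F=\sum_{j,r:\ a_ja_{j+r}\ne0}|a_j|^\gamma\operatorname{sgn}(a_ja_{j+r})^\nu\,z^r\,\big\langle|a_{j+r}/a_j|\big\rangle .$$
By (A.7) this is invariant under $z\mapsto1/z$, so Lemma A.5 applies.

Let $N_v$ and $N_w$ be the top and bottom coefficients of $N$. Each divides, in $\mathbf Z[z^{\pm1}]$, a Laurent polynomial with coefficients in $\{0,\pm1\}$. Each therefore has leading coefficient $\pm1$. Comparing the top and bottom coefficients in (A.6) gives
$$w^\gamma N_w=cz^mN_v,\qquad v^\gamma N_v=cz^mN_w .$$
It follows that $w^\gamma=|c|=v^\gamma$, and so $v=w$.

By Lemma A.5 and Proposition 2.1, the filter is balanced up to sign. A finite filter satisfies (A2), so Lemma A.4 gives the assertion for skew innovations. $\square$

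**Proof of Theorem 3.2.** In view of Lemma A.4, it suffices to prove that lag reversibility, with a filter that is not balanced up to sign, forces an exceptional law.

For such a filter, $R_{0,\omega}\not\equiv0$ for some $r$ and $\omega$. By Lemmas A.3 and A.2, $g_0$ has a nonzero relation, $\alpha$ is finite, and $\alpha$ is an exponent of parity $0$.

By Proposition 2.1 there are $\nu$ and $v$ such that $A_{\nu,v}\tilde A_{\nu,1}-\tilde A_{\nu,v}A_{\nu,1}$ is not the zero polynomial. Fix $z$ on the unit circle such that $z$ and $1/z$ avoid its zeros and the null sets above. Put
$$\Phi(\zeta)=G_\nu(z,\zeta)/G_\nu(1/z,\zeta).$$
This function is meromorphic on $\operatorname{Re}\zeta>\delta/2$ and has a finite limit as $\operatorname{Re}\zeta\to\infty$. By uniqueness of Dirichlet coefficients it is not constant.

For every exponent $\beta$ of parity $0$, Eq. (A.4) with $\nu'=\nu$ reads
$$\Phi(\zeta)=\Phi(\beta-\zeta).\tag{A.8}$$
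The case $\beta=\alpha$ continues $\Phi$ meromorphically to $\mathbf C$. All the equations (A.8) then hold on $\mathbf C$, and each $\beta-\alpha$ is a period of $\Phi$.

A period with nonzero real part would force $\Phi$ to equal its limit at infinity. The periods of a nonconstant meromorphic function form a discrete group. All exponents of parity $0$ therefore lie in $\alpha+i\tau\mathbf Z$ for some $\tau>0$. They all have order one, since otherwise (A.8) could be differentiated in $\beta$, giving $\Phi'\equiv0$.

Put $\rho=e^{-2\pi/\tau}$ and $g(u)=g_0(\rho u)-\rho^\alpha g_0(u)$. Every relation for $g_0$ is a relation for $g$. The transform of $g$ differs by an entire function from $(\rho^\zeta-\rho^\alpha)M_0(\zeta)$. Its product with $s_0$ is entire, because $\rho^\zeta-\rho^\alpha$ vanishes on $\alpha+i\tau\mathbf Z$. The transform thus has at most simple poles at even integers. By Lemma A.1(3), $g$ is a polynomial near zero, which is (2). $\square$

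**Proof of Theorem 3.3.** Put $\mathbf x_j=(a_j,a_{j+r},a_{j+s})$, and define $\mathbf y_j$ in the same way from $a'$. Let $(\epsilon_{ij})$ and $(\epsilon'_{ij})$ be i.i.d. arrays with the two innovation laws. Using first the trivariate identity and then $X_0\overset d=X_0'$, we obtain
$$\sum_{i,j}a_i'\mathbf x_j\epsilon_{ij}\overset d=\sum_{i,j}a_i'\mathbf y_j\epsilon'_{ij}\overset d=\sum_{i,j}a_i\mathbf y_j\epsilon_{ij}.$$
The outer sums involve the same innovation law, so (A.3) applies to them. From here on only the filters matter, and we rescale them so that $\sum|a_j|^\gamma=\sum|a_j'|^\gamma=1$. The line through $(1,x,y)$ then gives
$$\sum_{j:\,a_{j+r}=xa_j,\ a_{j+s}=ya_j}|a_j|^\gamma=\sum_{j:\,a'_{j+r}=xa'_j,\ a'_{j+s}=ya'_j}|a'_j|^\gamma.\tag{A.9}$$

Let $\mathcal W$ be the countable multiplicative group generated by the levels of both filters, and let $\mathbb G=\mathbf Z\times(\pm\mathcal W)$, with the discrete topology. Put
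$$S=\{(j,a_j):a_j\ne0\}\subset\mathbb G,\qquad f(j,x)=|x|^{\gamma/2}1_S(j,x).$$
Then $f\in\ell^2(\mathbb G)$. Define $S'$ and $f'$ likewise, and let $T_gf(p)=f(pg)$. With $g=(r,x)$ and $h=(s,y)$, Eq. (A.9) says that
$$\langle1_ST_gf,T_hf\rangle=\langle1_{S'}T_gf',T_hf'\rangle\qquad(g,h\in\mathbb G).\tag{A.10}$$
Taking $h$ to be the identity gives $\langle T_gf,f\rangle=\langle T_gf',f'\rangle$. The translates of $f$ and of $f'$ thus have the same Gram matrix.

We claim that the translates of $f$ span a dense subspace of $\ell^2(\mathbb G)$. By Plancherel's theorem, it suffices to show that the Fourier transform
$$(z,\nu,\chi)\mapsto\sum_vv^{\gamma/2}A_{\nu,v}(z)\chi(v),\qquad\chi\in\widehat{\mathcal W},$$
is nonzero almost everywhere.

We use the Helson–Lowdenslager inequality (Rudin, 1962, Theorem 8.4.1). Let $F$ be square integrable on a compact abelian group with totally ordered dual, and suppose that its Fourier coefficients vanish strictly to one side of $v_0$. Then $\int\log|F|\ge\log|\hat F(v_0)|$. For each $\nu$ and almost every $z$, this applies on $\widehat{\mathcal W}$ with $v_0$ the largest level, and $\hat F(v_0)\ne0$. The claim follows by Fubini's theorem. It holds equally for $f'$.

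There is therefore a unitary operator $U$ on $\ell^2(\mathbb G)$ with $UT_gf=T_gf'$ for all $g$. It commutes with translations, and (A.10) gives $U1_S=1_{S'}U$.

Let $e_p$ be the unit mass at $p$, and let $o$ be the identity of $\mathbb G$. Choose $g$ with $(Ue_o)(g)\ne0$. Then $(Ue_p)(pg)\neq0$ for every $p$. If $p\in S$, then $Ue_p$ is supported in $S'$, so $pg\in S'$. If $p\notin S$, then $Ue_p$ vanishes on $S'$, so $pg\notin S'$. Hence $S'=Sg$, which is the assertion. $\square$

**Proof of Corollary 3.1.** The reversed process has filter $(a_{-j})$. Theorem 3.3 gives $a_{m-j}=ca_j$ for some $m$ and $c$, and clearly $c=\pm1$.

If $c=1$, the process is time reversible. If $c=-1$, then $\Theta_0=z^m$ and $\Theta_1=-z^m$, so under (A2) Lemma A.4 excludes skew innovations. An antisymmetric filter with symmetric innovations gives a time reversible process. $\square$

**Proof of Corollary 4.1.** By Theorem 3.1 and Proposition 2.1, $a(z)$ is a polynomial satisfying $a\tilde C=\pm z^mC\tilde a$. Since $C$ and $\tilde C$ are coprime, $C$ divides $a$. If $C=1$, the filter is symmetric or antisymmetric.

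Otherwise we use the theorem of Smyth (1971). It states that an integer polynomial $C$ of degree $d$, with $C(0)\ne0$ and $C\neq\pm z^d\tilde C$, has Mahler measure at least $\theta_0$. Because $C(0)=1$, this measure equals the product of $|z_i|^{-1}$ over the zeros of $C$ in the open unit disc. This proves (4).

Equality holds for
$$1+z+z^5=(1+z+z^2)(1-z^2+z^3),$$
whose only zero in the open disc is $-1/\theta_0$. Finally, the zeros of a symmetric or antisymmetric polynomial are invariant under $z\mapsto1/z$. In either case, a nonconstant $a(z)$ therefore has a zero in the closed disc. $\square$

**Proof of Theorem 4.1.** For a finite filter, the rearrangement in Proposition 2.1(2) needs no assumption on the innovation law. A balanced filter thus makes $X_t-X_{t-r}$ symmetric, and this difference has a continuous law if the innovations do. Hence (3) implies (1), and (1) plainly implies (2).

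Assume (2). Fix $r\ge1$ and put $d_j=a_j-a_{j-r}$. For positive stable innovations of index $p$,
$$X_t-X_{t-r}\overset d=\Big(\sum_j(d_j^+)^p\Big)^{1/p}\epsilon_1-\Big(\sum_j(d_j^-)^p\Big)^{1/p}\epsilon_2 .$$
The ratio $\epsilon_1/\epsilon_2$ has the unique median $1$. The two sums therefore agree for all $p\in(0,1)$, and the multiset of nonzero $d_j$ is symmetric about zero.

Let $\mathcal V$ be generated by the numbers $e^{a_j}$, take $\lambda=0$, and put $F=\sum_jz^j(\langle e^{a_j}\rangle-1)$. The coefficient of $z^r$ in $F\,\iota\tilde F$ is
$$\sum_j(\langle e^{a_{j+r}-a_j}\rangle-1)-\sum_j(\langle e^{a_j}\rangle+\langle e^{-a_j}\rangle-2).\tag{A.11}$$
It is fixed by $\iota$ for every $r$, so Lemma A.5 applies.

Substitute $z=1$ and $\langle v\rangle=v^\zeta$. Then $F,H,N$ become exponential sums $f,h,n$ satisfying
$$h(\zeta)n(\zeta)=f(\zeta)=\sum_j(e^{\zeta a_j}-1).$$
By (A.6), the zeros of $n$ are symmetric under $\zeta\mapsto-\zeta$. Since $a_j\ge0$, a zero of $f$ with $\operatorname{Re}\zeta\le0$ must satisfy $e^{\zeta a_j}=1$ for all $j$. Hence every zero $\zeta_0$ of $n$ satisfies $v^{\zeta_0}=1$ for all $v\in\mathcal V$. It is a simple zero of $f$, because $f'(\zeta_0)=\sum_ja_j>0$.

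If $\mathcal V$ is not cyclic, this forces $\zeta_0=0$. If $\mathcal V$ is generated by $w$, then $\langle w\rangle-1$ divides $F$ and $\tilde F$, and hence divides $H$. In that case $h(\zeta_0)=0$ as well, which contradicts simplicity.

Thus $n$ has at most one zero. By Hadamard's factorization theorem, an exponential sum with constant coefficients and finitely many zeros has a single term.

The top and bottom coefficients of $N$ divide those of $F$. The latter are $A_{0,v}$, with $v$ the largest level, and $-\sum_{a_j>0}z^j$. Neither vanishes at $z=1$, so both extreme coefficients of $N$ contribute to $n$. It follows that $N$ has only one nonzero coefficient.

By Lemma A.5, $A_{0,v}/\tilde A_{0,v}$ does not depend on $v$. Since $A_{1,v}=A_{0,v}$, the filter is balanced. $\square$

## Appendix B. Verification of the examples

**Example 5.1.** For $0<\operatorname{Re}\zeta<\alpha$ put $w=q^\zeta$ and
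$$S_w(z)=\sum_jw^{|j|}z^{3j}=\frac{1-w^2}{1+w^2-w(z^3+z^{-3})}.$$
From (5),
$$G_0(z,\zeta)=wS_w+z(w^2S_w+1-w^2)=wS_w(z)\big\{1+z(w^{-1}+2w-z^3-z^{-3})\big\}.$$
Replacing $\zeta$ by $\alpha-\zeta$ replaces $w$ by $1/(2w)$, which leaves the factor in braces unchanged. Also $S_w(z)=S_w(1/z)$. Therefore $G_0(1/z,\alpha-\zeta)G_0(z,\zeta)$ is invariant under $z\mapsto1/z$.

This says that $\sum_{j:a_ja_{j+r}\neq0}a_j^\alpha(a_{j+r}/a_j)^\zeta$ is even in $r$. Uniqueness of the coefficients of this absolutely convergent series gives (A.7), with $\gamma=\alpha$, for every $x\ne0$. The corresponding equalities on the two coordinate axes follow by subtraction from $\sum_ja_j^\alpha$. Hence
$$\sum_j|sa_j+ta_{j+r}|^\alpha=\sum_j|sa_j+ta_{j-r}|^\alpha\qquad\text{for all }s,t,r.$$
The same identity with exponent $2$ holds for every filter, so the process is lag reversible for both choices of $\varphi$. On the other hand, $A_{0,1}=z$ and $A_{0,q}=1$, so the filter is not balanced up to sign.

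The second family of laws consists of the pseudostable laws of Oleszkiewicz (2003). For completeness we check that they exist. The inverse Fourier transform of $\exp(-u^2-c|u|^\alpha)$ is $p_0(x)-c\,h_c(x)$, where $p_0$ is a Gaussian density and
$$h_c(x)=\frac1\pi\int_0^\infty k_c(u)\cos(ux)\,du,\qquad k_c(u)=u^\alpha e^{-u^2}\int_0^1e^{-tcu^\alpha}dt .$$
Each derivative of $k_c$ is bounded by a polynomial times $e^{-u^2}$, uniformly in $0<c\le1$. Since $\alpha\equiv1\pmod 4$, repeated integration by parts gives
$$\pi h_c(x)=-\alpha!\,|x|^{-\alpha-1}+O(|x|^{-\alpha-2}),$$
uniformly in $c$. Thus $h_c<0$ outside a fixed compact interval, and $h_c$ is uniformly bounded on that interval. For small $c$, the function $p_0-ch_c$ is therefore a positive density with tails of order $|x|^{-\alpha-1}$.

**Example 5.2.** Let $\phi$ be the characteristic function of $p$. Then
$$\varphi(u)=\phi(u)+\frac{\phi(u+K)-\phi(u-K)}{2i}.$$
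The reversed process has the law of $\{-X_t\}$. Reversibility of order $k$ therefore means that all $k$-dimensional characteristic functions are real.

A value of such a characteristic function has the form $\prod_{j\le n}\varphi(c_j)$, with $n\le2k$ and $\sum_jc_j=0$. If it is nonzero, every $c_j$ lies within distance $1$ of $0$, $K$ or $-K$. Since $K>2k$, equally many lie near $K$ and near $-K$. The number of purely imaginary factors is then even, and the product is real.

For large $n$, however, $\varphi(K)\varphi(-K/n)^n$ is purely imaginary and nonzero. Its arguments sum to zero, so it is a value of a finite-dimensional characteristic function of $\{X_t\}$. The process is thus not time reversible.

**Example 5.3.** In the notation of the proof of Theorem 4.1, put $w=\langle e\rangle$. Direct multiplication shows that $F=HN$, where
$$H=(1+z^3)(w-1)+(z+z^2)(w^{-1}-1),\qquad N=1+z^2(w+1+w^{-1})+z^4+z^8 .$$
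Here $\tilde H=z^{-3}H$ and $\iota N=N$, so $F\,\iota\tilde F=z^{-3}H(\iota H)N\tilde N$ is fixed by $\iota$. By (A.11), the nonzero differences $a_{j+r}-a_j$ form a multiset symmetric about zero for each $r$. Hence $X_t-X_{t-r}$ is symmetric for every innovation law.

The level $2$ occupies the positions $\{2,3,4,5\}$, which are symmetric about $7/2$. The positions of the level $1$ are not symmetric about that point. By Proposition 2.1 the filter is not balanced up to sign, and Theorem 3.1 excludes lag reversibility.

## References

Breidt, F.J., Davis, R.A., 1992. Time-reversibility, identifiability and independence of innovations for stationary time series. *J. Time Series Anal.* 13, 377–390.

Chan, K.S., Ho, L.H., Tong, H., 2006. A note on time-reversibility of multivariate linear processes. *Biometrika* 93, 221–227.

Cheng, Q., 1992. On the unique representation of non-Gaussian linear processes. *Ann. Statist.* 20, 1143–1145.

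Cheng, Q., 1999. On time-reversibility of linear processes. *Biometrika* 86, 483–486.

Findley, D.F., 1986. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. *Biometrika* 73, 520–521.

Giannakis, G.B., 1987. Cumulants: a powerful tool in signal processing. *Proc. IEEE* 75, 1333–1334.

Hallin, M., Lefèvre, C., Puri, M.L., 1988. On time-reversibility and the uniqueness of moving average representations for non-Gaussian stationary time series. *Biometrika* 75, 170–171.

Iglói, E., Terdik, Gy., 2013. When the bispectrum is real-valued. arXiv:1307.4625.

Jaming, P., Kolountzakis, M.N., 2003. Reconstruction of functions from their triple correlations. *New York J. Math.* 9, 149–164.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. *Characterization Problems in Mathematical Statistics*. Wiley, New York.

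Kanter, M., 1973. The $L^p$ norm of sums of translates of a function. *Trans. Amer. Math. Soc.* 179, 35–47.

Lawrance, A.J., 1991. Directionality and reversibility in time series. *Int. Statist. Rev.* 59, 67–79.

Lukacs, E., 1970. *Characteristic Functions*, 2nd Edition. Griffin, London.

Marcinkiewicz, J., 1939. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

Oleszkiewicz, K., 2003. On $p$-pseudostable random variables, Rosenthal spaces and $l_p^n$ ball slicing. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, Vol. 1807. Springer, Berlin, pp. 188–210.

Paparoditis, E., Politis, D.N., 2002. The local bootstrap for Markov processes. *J. Statist. Plann. Inference* 108, 301–328.

Rosenblatt, J., Seymour, P.D., 1982. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 343–350.

Rudin, W., 1962. *Fourier Analysis on Groups*. Interscience, New York.

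Rudin, W., 1976. $L^p$-isometries and equimeasurability. *Indiana Univ. Math. J.* 25, 215–228.

Smyth, C.J., 1971. On the product of the conjugates outside the unit circle of an algebraic integer. *Bull. London Math. Soc.* 3, 169–175.

Weiss, G., 1975. Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 831–836.

Widder, D.V., 1941. *The Laplace Transform*. Princeton University Press, Princeton.
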